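# How Many Modes Can One Pixel of an Edge-Preserving MAP Estimator Have?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the number of modes of the distribution of a linear functional, such as one pixel, of a maximum *a posteriori* (MAP) estimator. The measurement model is linear, of full column rank, and Gaussian. The prior energy is convex and is invariant along a given subspace, such as the constant images, on which the functional does not vanish. The largest number of modes, over all such priors and all true images, depends only on a ratio $\rho$ of two Cramér–Rao bounds. We prove that it equals one if and only if $\rho\le\rho_*$, where $\rho_*\approx4.94$ solves an explicit equation, and that it has exact order $\rho\log\rho$ for large $\rho$. For one pixel of an $n$-pixel image observed in white noise, with a prior that ignores constants, $\rho=n$. Each pixel is then unimodal when $n\le4$. Five pixels suffice for a Huber prior to produce two modes, and a suitably chosen smooth nearest-neighbor prior produces order $n\log n$ modes.**

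***Index Terms*—Bayesian methods, Gaussian mixtures, image restoration, unimodality.**

## I. Introduction

EDGE-PRESERVING MAP estimators, such as those of [2], are nonlinear, and their noise is usually described by approximate means, variances, or densities [3]–[5]. Fessler, Erdoğan, and Wu [1] found the exact joint probability density function (pdf) for linear Gaussian measurements. In their two-pixel example the joint pdf has two modes, yet each numerically computed marginal is close to a Gaussian. Since users report single pixels and regional averages, it is natural to ask whether a marginal must have one mode and, if not, how many it can have. To our knowledge this question has not been studied.

This paper answers it in the worst case over convex priors and true images, under assumptions A1–A3 below. The answer is governed by one number $\rho\ge1$, which is the number of pixels in the denoising problem. We find the exact threshold in $\rho$ for unimodality, and we show that the largest number of modes has order $\rho\log\rho$.

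The marginals turn out to be Gaussian mixtures, and the closest earlier work concerns the modes of such mixtures. Hasebe and Ueda [6] gave a sufficient condition for unimodality when the mixing distribution is sub-Gaussian. Applied to the whole class that arises here, it requires $\rho<1.01$, so it does not reach two pixels. For mixing distributions on $[-A,A]$, Dytso *et al.* [7] bounded the number of modes by $O(A^2)$ using a form of Jensen's formula. Kashyap and Krishnapur [8] and Polyanskiy and Wu [9] showed that this order is attained. We borrow the use of Jensen's formula from [7] and the use of sinusoidal mixing densities from [9]. Our mixing distributions have unbounded support, and the logarithm arises from applying these two ideas at many scales.

## II. Problem

Given a true image $\tilde x\in\mathbb R^n$, the measurement $Y$ is Gaussian with mean $\boldsymbol A\tilde x$ and positive definite covariance $\boldsymbol\Pi$. The MAP estimator for the (improper) prior $e^{-R(x)}$ is

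$$\hat X=\arg\min_x\ \tfrac12(Y-\boldsymbol Ax)^T\boldsymbol\Pi^{-1}(Y-\boldsymbol Ax)+R(x).\tag{1}$$

As in [1], all distributions are conditional on $\tilde x$. We fix a vector $a\in\mathbb R^n$ and a subspace $\mathcal N\subseteq\mathbb R^n$, and assume the following.

- A1) The Fisher information $\boldsymbol F\triangleq\boldsymbol A^T\boldsymbol\Pi^{-1}\boldsymbol A$ is invertible.
- A2) $R:\mathbb R^n\to\mathbb R$ is convex, and $R(x+z)=R(x)$ for all $x$ and all $z\in\mathcal N$.
- A3) $a^Tz\ne0$ for some $z\in\mathcal N$.

Every convex energy built from pixel differences satisfies A2 with $\mathcal N$ the constant images. No differentiability is needed, so total variation is included. Define

$$s^2\triangleq\max_{0\neq z\in\mathcal N}\frac{(a^Tz)^2}{z^T\boldsymbol Fz},\qquad\rho\triangleq\frac{a^T\boldsymbol F^{-1}a}{s^2},\qquad L\triangleq\sqrt{\rho-1}.\tag{2}$$

The numerator of $\rho$ is the Cramér–Rao bound for $a^Tx$. The denominator is the same bound when $x$ is known to lie in $\mathcal N$.

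A *mode* is a local maximum of a pdf. We seek the largest number of modes of the pdf of $a^T\hat X$ as $R$ and $\tilde x$ vary.

Throughout, $G$ and $U$ are independent standard normal variables, with pdf $\varphi$, distribution function $\Phi$, and tail function $Q=1-\Phi$.

## III. Solution

The answer is given by (10) and (12) below. We first identify the distributions that $a^T\hat X$ can have, and then count their modes.

### A. The Basic Idea

Give $\mathbb R^n$ the inner product $\langle x,y\rangle=x^T\boldsymbol Fy$, and let $\boldsymbol P$ be the orthogonal projection onto $\mathcal N$. In this geometry the maximum likelihood estimate $X_0=\boldsymbol F^{-1}\boldsymbol A^T\boldsymbol\Pi^{-1}Y$ is $\tilde x$ plus a standard Gaussian vector, and $\hat X$ minimizes $\frac12\|x-X_0\|^2+R(x)$. By A2 the minimization splits:

$$\hat X=\boldsymbol PX_0+\operatorname{prox}\big((\boldsymbol I-\boldsymbol P)X_0\big).\tag{3}$$

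Here prox is the proximal map of $R$ restricted to $\mathcal N^\perp$, which is 1-Lipschitz [10].

The two terms of (3) are independent. The prior can create modes only through the second term, and the first term blurs them by a Gaussian that the prior cannot alter. The number $L$ measures the size of the second term relative to the first.

### B. Lipschitz Functions of Gaussian Vectors

We use the Gaussian isoperimetric inequality in the following form.

*Theorem 1:* (See [11], [12].) If $Z$ is a standard Gaussian vector and $g$ is real-valued and $L$-Lipschitz, then for all $h>0$,

$$\Pr[g(Z)\le t]\ge\Phi(u)\ \Longrightarrow\ \Pr[g(Z)\le t+Lh]\ge\Phi(u+h).\tag{4}$$

Let $\mathcal T_L$ be the set of nondecreasing $L$-Lipschitz functions on $\mathbb R$. By (4), the function $T(u)=\inf\{t:\Pr[g(Z)\le t]\ge\Phi(u)\}$ belongs to $\mathcal T_L$, and $T(U)$ is distributed as $g(Z)$.

*Definition 1:* For $T\in\mathcal T_L$, let

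$$p_T(w)\triangleq E\,\varphi(w-T(U))\tag{5}$$

be the pdf of $G+T(U)$. Let $M(\rho)$ be the supremum of the number of modes of $p_T$ over $T\in\mathcal T_L$, where $L=\sqrt{\rho-1}$.

Each $p_T$ is entire and tends to zero at $\pm\infty$, so its critical points are isolated and its modes are strict.

*Lemma 1:* Suppose that the variables $S_k$ are independent of $G$ and converge in distribution to $T(U)$. Then the pdf of $G+S_k$ converges pointwise to $p_T$. If $p_T$ has at least $N$ modes, so does that pdf for all large $k$.

*Proof:* The convergence holds because $\varphi$ is bounded and continuous. Surround $N$ modes of $p_T$ by disjoint intervals, with $p_T$ smaller at the endpoints than at the mode. These finitely many strict inequalities persist for large $k$. □

For $L>0$, call $T\in\mathcal T_L$ *regular* if it is smooth, $T(0)=0$, $T'>0$, and $T'=L$ outside a compact set. By approximating the derivative, one sees that every member of $\mathcal T_L$ is, up to an additive constant, a pointwise limit of regular ones.

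For regular $T$, define $V$ by $V(0)=0$ and $V'(d)=(LT^{-1}(d)-d)/L^2$. Then $V'(0)=0$, the function $V''$ is nonnegative with compact support, and differentiation shows that

$$T(u)=\arg\min_d\ \frac{(d-Lu)^2}{2L^2}+V(d).\tag{6}$$

### C. General Case

*Theorem 2:* Under A1–A3, the pdf of $a^T\hat X/s$ is $p_T$ for some $T\in\mathcal T_L$. Conversely, every regular $T$ arises from $\tilde x=0$ and a smooth $R$ satisfying A2. Hence the supremum over $R$ and $\tilde x$ of the number of modes of $a^T\hat X$ is $M(\rho)$.

*Proof:* Put $b=\boldsymbol F^{-1}a$, so that $a^Tx=\langle b,x\rangle$. By (2), $\|\boldsymbol Pb\|=s$ and $\|(\boldsymbol I-\boldsymbol P)b\|=Ls$. By (3), $a^T\hat X/s$ is the sum of a Gaussian of variance one and an $L$-Lipschitz function of an independent standard Gaussian vector. Apply Theorem 1, absorbing the mean of the first term into $T$.

For the converse, let $e$ be the unit vector along $(\boldsymbol I-\boldsymbol P)b$, and take $R(x)=V(L\langle e,x\rangle)$. Only the coordinate along $e$ is penalized, and (6) gives $L\langle e,\hat X\rangle=T(\langle e,X_0\rangle)$. The last statement follows from Lemma 1 if $L>0$, and is trivial if $L=0$. □

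We next locate the threshold for unimodality. Let $T_L(u)$ be $Lu$ clipped to $[-\sqrt3,\sqrt3]$, and define

$$K(L)\triangleq E\big[(T_L(U)^2-1)\,e^{-T_L(U)^2/2}\big]=\sqrt{2\pi}\,p_{T_L}''(0).\tag{7}$$

Since $(t^2-1)e^{-t^2/2}$ increases on $[0,\sqrt3]$, the continuous function $K$ is strictly increasing. Direct integration gives

$$K(L)=4e^{-3/2}Q\Big(\frac{\sqrt3}{L}\Big)-\frac{1-2Q(y)}{\rho^{3/2}}-\frac{2\sqrt3\,L\,\varphi(y)}{\rho},\qquad y=\frac{\sqrt{3\rho}}{L}.\tag{8}$$

To four decimals,

$$K(\sqrt3)=0.1416-0.1193-0.0810<0,\qquad K(2)=0.1725-0.0847-0.0848>0.$$

So $K$ has a unique zero $L_*\in(\sqrt3,2)$. Put $\rho_*\triangleq1+L_*^2\in(4,5)$. Numerically, $\rho_*\approx4.94$.

The main difficulty is to show that no asymmetric $T$ produces a second mode sooner than $T_L$ does. We use a test function adapted to the median of $T(U)$. For $0\le m\le1$, let

$$\kappa_m(t)\triangleq\Big(\frac{1-m^2}{1+m^2}\,t^2-mt-1\Big)e^{-mt-t^2/2},\tag{9}$$

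and let $\bar\kappa_m(t)$ be the maximum of $\kappa_m$ on the segment between $0$ and $t$. Note that $E\,\bar\kappa_0(LU)=K(L)$. The following inequality is proved in Appendix A.

*Lemma 2:* If $0<L\le2$ and $0\le m\le1$, then $E\,\bar\kappa_m(LU)\le K(L)$.

*Theorem 3:*

$$\boxed{M(\rho)=1\quad\text{if and only if}\quad\rho\le\rho_*.}\tag{10}$$

*Proof:* If $L>L_*$, then by (7) the even pdf $p_{T_L}$ has a strict local minimum at $0$. It therefore has at least two modes.

Now let $0<L<L_*$, $T\in\mathcal T_L$, and $p=p_T$. We show that $p''<0$ at every critical point. This excludes a local minimum, and hence a second mode. After a translation and possibly a reflection, the critical point is $0$ and $T(0)\ge0$.

Expanding both sides shows that

$$\big[(1-m^2)(w^2-1)-m(3-m^2)w\big]\varphi(w)=(1+m^2)\varphi(m)\,\kappa_m(w-m).$$

Setting $w=T(U)$ and taking expectations gives, for every $m\in[0,1]$,

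$$(1-m^2)\,p''(0)-m(3-m^2)\,p'(0)=(1+m^2)\varphi(m)\,E\,\kappa_m(T(U)-m).\tag{11}$$

Suppose that $T(0)<1$, and take $m=T(0)$. Then $T(U)-m$ lies between $0$ and $LU$, so by Lemma 2,

$$E\,\kappa_m(T(U)-m)\le E\,\bar\kappa_m(LU)\le K(L)<0.$$

Since $p'(0)=0$, (11) gives $p''(0)<0$.

It remains to rule out $T(0)\ge1$. In that case $T$ must also take negative values, because $p'(0)=E[T(U)\varphi(T(U))]=0$. So $T(u_0)=1$ for some $u_0\le0$, and

$$\kappa_1(T(U)-1)\le\bar\kappa_1(LU-Lu_0).$$

The function $\bar\kappa_1$ is positive to the left of $-1$ and negative to the right of it. The ratio $r$ of the pdf of $LU-Lu_0$ to that of $LU$ is nondecreasing. Therefore

$$E\,\bar\kappa_1(LU-Lu_0)\le r(-1)\,E\,\bar\kappa_1(LU)<0.$$

Now (11) with $m=1$ gives $p'(0)>0$, a contradiction.

The case $L=0$ is trivial. The case $L=L_*$ follows by applying Lemma 1 to $(1-1/k)T$. □

Above the threshold, the number of modes grows slightly faster than linearly.

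*Theorem 4:* There are absolute constants $c,C>0$ such that for all $\rho\ge5$,

$$\boxed{c\,\rho\log\rho\le M(\rho)\le C\,\rho\log\rho.}\tag{12}$$

The proof is in Appendices B and C. The logarithm has the following origin. Where the tail probability is about $2^{-j}$, the isoperimetric inequality allows the pdf to stay flat over a length of order $L/\sqrt j$, and no longer. A flat stretch of length $\ell$ can carry order $\ell^2$ modes. Summing $L^2/j$ over $j\lesssim L^2$ gives (12).

### D. Practical Special Cases

In this subsection $\boldsymbol A=\boldsymbol I$, $\boldsymbol\Pi=\sigma^2\boldsymbol I$, and $\mathcal N$ is the set of constant images. For the average of $k$ pixels, (2) gives $\rho=n/k$. Theorems 2 and 3 then have the following consequence.

*Corollary 1:* The average of $k$ pixels of $\hat X$ is unimodal for every $R$ satisfying A2 and every $\tilde x$ if and only if $k\ge n/\rho_*$. In particular, a quarter of the image is enough and a fifth is not. A single pixel is always unimodal if and only if $n\le4$.

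The energy used for the converse in Theorem 2 couples all the pixels, but local energies reach the same extremes. Consider a connected graph on $n\ge2$ pixels that stays connected when pixel 1 is removed, such as a cycle or the usual square grid, and let

$$R(x)=\sum_{\text{edges }\{i,j\}}\psi(x_i-x_j).\tag{13}$$

The next two corollaries are proved in Appendix D.

*Corollary 2:* For every such graph there are a true image and an even, convex, smooth potential $\psi$ with bounded derivative for which $\hat X_1$ has exactly $M(n)$ modes. Moreover, each $p_T$ with $T\in\mathcal T_{\sqrt{n-1}}$ is a pointwise limit of translates of pdfs of $\sqrt n\,\hat X_1/\sigma$ for such potentials.

The Huber potential $\psi_\delta(t)$ equals $t^2/2$ for $|t|\le\delta$ and $\delta|t|-\delta^2/2$ otherwise. It already shows that unimodality can fail at five pixels.

*Corollary 3:* Let $\psi=\beta\psi_\delta$ in (13). There is an absolute constant $n_0$ with the following property. Suppose that either

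- the graph is a cycle, $n\ge5$, and $\delta\ge2\sigma$; or
- $n\ge n_0$ and $\delta>0$.

Then for every sufficiently large $\beta$ there is a true image for which $\hat X_1$ has at least two modes.

## IV. Well-Separated Modes

The modes constructed for Theorem 4 are very shallow. Call a collection of modes *well separated* if, between any two consecutive members, the pdf falls to at most half of the smaller peak value. This restriction removes the logarithm and nothing more.

*Theorem 5:* Assume A1–A3 and $\rho\ge5$. The largest number of well-separated modes of $a^T\hat X$, over $R$ and $\tilde x$, lies between $c\rho$ and $2\rho+1$, where $c>0$ is an absolute constant.

*Proof:* By (5), $\log p_T(w)+w^2/2$ is the logarithm of a Laplace transform, so it is convex. If $w_0$ is a mode, it follows that $p_T(w)\ge p_T(w_0)e^{-(w-w_0)^2/2}$. Well-separated modes are therefore at least $2\sqrt{2\log2}>2$ apart. By (17) and (18) in Appendix B, all modes lie in an interval of length $4\rho$. This proves the upper bound. The lower bound is proved in Appendix C. □

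## V. The Two-Pixel Example

The example of [1, Sec. V] has $n=2$ and a generalized Gaussian potential. Here $\rho=2$, so its marginals remain unimodal for every convex potential, edge height, and noise level.

They also cannot differ greatly from a Gaussian in shape. The normal probability plot of a pixel is the graph of $t\mapsto\Phi^{-1}(\Pr[\hat X_1\le t])$. By (17), its slope always lies between $1/\sigma$ and $\sqrt2/\sigma$.

Log-concavity does not explain the unimodality. For $T(u)=\max(u-b,0)$, which lies in $\mathcal T_1$,

$$p_T(w)=\Phi(b)\varphi(w)+\frac1{\sqrt2}\,\varphi\Big(\frac{w+b}{\sqrt2}\Big)\,\Phi\Big(\frac{w-b}{\sqrt2}\Big).$$

For $t>1$, the quantity $-b^{-2}\log p_T(bt)$ tends to $\min\{t^2/2,(t+1)^2/4\}$ as $b\to\infty$. This limit has a concave corner at $t=1+\sqrt2$, so $p_T$ is not log-concave for large $b$. By Corollary 2, some smooth convex two-pixel priors also have marginals that are not log-concave.

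## VI. Conclusion

Under A1–A3, the largest number of modes of a linear functional of a MAP estimator depends only on the ratio $\rho$. It is one exactly when $\rho\le\rho_*$, and it grows like $\rho\log\rho$, or like $\rho$ if only well-separated modes are counted. The unimodal marginals seen in [1] are thus guaranteed for two pixels, but the guarantee ends at four.

These are worst-case results. The priors with many modes are specially designed, and the Huber examples use strong regularization and high contrast. We have not determined the number of modes for a fixed standard prior in a flat region of a large image.

## Appendix A: Proof of Lemma 2

Let $0<m\le1$. Differentiating (9) gives

$$(1+m^2)\,\kappa_m'(t)=t\,e^{-mt-t^2/2}\,q(t),\qquad q(t)\triangleq3-t^2+m^2(m+t)^2.$$

The polynomial $q$ is concave and is positive on $(-\sqrt3,\sqrt3)$. Writing $q_+=\max(q,0)$, we therefore have

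$$\bar\kappa_m(t)=-1+\frac1{1+m^2}\int_0^t\tau e^{-m\tau-\tau^2/2}q_+(\tau)\,d\tau.\tag{14}$$

For $t\ge0$, define

$$\Delta(t)\triangleq\frac{1+m^2}{m^2}\Big[\frac{\bar\kappa_m(t)+\bar\kappa_m(-t)}2-\bar\kappa_0(t)\Big].$$

We must show that $E\,\Delta(L|U|)\le0$. We first prove that

$$\Delta(t)\le\Big(\frac12-\frac{m^2}6\Big)g(t),\qquad g(t)\triangleq\begin{cases}t^2(t^2-3)e^{-t^2/2},&t\le\sqrt3,\\1,&t>\sqrt3.\end{cases}\tag{15}$$

*The range $0<t\le\sqrt3$:* Here $\bar\kappa_m(\pm t)=\kappa_m(\pm t)$. With $x=mt$ and $D=\cosh x-1$, we find $\Delta(t)=t^2e^{-t^2/2}H$, where

$$H=\frac{(t^2-x^2)D+(1+m^2)(x\sinh x-D)}{x^2}-2.$$

Expand $H=\sum_{k\ge0}h_k(t)\,m^{2k}$. Then $h_0=(t^2-3)/2$, and for $k\ge1$,

$$h_k=\frac{t^{2k+2}+(2k+1)t^{2k}}{(2k+2)!}+\frac{t^{2k-2}(2k-1-t^2)}{(2k)!}.$$

Thus $h_k\ge0$ for $k\ge2$, and $H$ is convex in $m^2$.

At $m=1$,

$$H=\frac{2(t\sinh t-\cosh t+1)}{t^2}-2.$$

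Its power series shows that this is convex in $t^2$. It equals $-1$ at $t=0$ and $-0.115\ldots$ at $t=\sqrt3$, so it is at most $(t^2-3)/3$. Interpolating in $m^2$ between $0$ and $1$ gives (15) on this range. In particular, $\Delta(\sqrt3)\le0$.

*The range $t>\sqrt3$:* Here $\bar\kappa_0$ is constant, so (14) gives $\Delta(t)\le E_++E_-$, where

$$E_\pm\triangleq\frac1{2m^2}\int_{\sqrt3}^\infty\tau e^{\mp m\tau-\tau^2/2}\,q_+(\pm\tau)\,d\tau.$$

For $\tau\ge\sqrt3$ we have $3-\tau^2\le m^2(3-\tau^2)$, so $q(\tau)\le m^2(3+m^2+2m\tau)$. The function $e^{-m\tau}(3+m^2+2m\tau)$ decreases in $\tau$, and its value at $\sqrt3$ is $e^{-\sqrt3m}(\sqrt3+m)^2\le3e^{-m/\sqrt3}$. Hence

$$E_+\le\tfrac32e^{-3/2}e^{-m/\sqrt3}\le0.335\,(1-0.43m),$$

where the last step uses convexity in $m$.

At $\tau=\sqrt3$, the concave function $q(-\tau)$ has value $m^2(\sqrt3-m)^2$ and slope $-2[\sqrt3(1-m^2)+m^3]$. This slope is at most $-2$, because $1-m^3\le\frac32(1-m^2)$. It follows that

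$$\int_{\sqrt3}^\infty q_+(-\tau)\,d\tau\le\tfrac14m^4(\sqrt3-m)^4.$$

Since $\tau e^{m\tau-\tau^2/2}$ decreases for $\tau\ge\sqrt3$,

$$E_-\le\frac{\sqrt3e^{-3/2}}8\,\big[m(\sqrt3-m)\big]^2\,\big[e^{\sqrt3m}(\sqrt3-m)^2\big]\le\frac{\sqrt3e^{-3/2}}8\cdot\frac9{16}\cdot\frac{4e}3<0.1.$$

Finally, $0.335(1-0.43m)+0.1\le\frac12-\frac{m^2}6$ holds at $m=0$ and $m=1$, and hence between them by convexity. This completes the proof of (15).

*Averaging:* With $y=\sqrt{15}/2$, direct integration gives

$$E\,g(2|U|)=2Q\big(\tfrac{\sqrt3}2\big)-\big(\tfrac45\big)^{5/2}\Big[\tfrac34\big(\tfrac12-Q(y)\big)+3y\varphi(y)\Big].$$

To four decimals this is $0.3865-0.4068<0$. For $L\le2$, the ratio $r$ of the pdf of $L|U|$ to that of $2|U|$ is nonincreasing. The function $g$ changes sign once, from negative to positive, at $\sqrt3$. Hence $E\,g(L|U|)\le r(\sqrt3)\,E\,g(2|U|)<0$. □

## Appendix B: Upper Bound in Theorem 4

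We use the standard bounds

$$\frac{\varphi(v)}{1+v}\le Q(v)\le\min\Big\{\frac{2\varphi(v)}{1+v},\ \frac{\varphi(v)}v,\ e^{-v^2/2}\Big\},\qquad v\ge0,\tag{16}$$

and the concave function $I(\theta)\triangleq\varphi(Q^{-1}(\theta))$.

Let $L\ge2$, $\Lambda=\sqrt\rho$, $T\in\mathcal T_L$, $W=G+T(U)$, and $p=p_T$. Define $v(w)$ by $Q(v(w))=\Pr[W>w]$, so that $p=\varphi(v)\,v'$. Then

$$1/\Lambda\le v'\le1,\qquad\varphi(v)/\Lambda\le p\le\varphi(v).\tag{17}$$

The lower bounds follow from Theorem 1, since $W$ is a $\Lambda$-Lipschitz function of $(G,U)$. The upper bounds follow from concavity:

$$p(w)=E\,I\big(Q(w-T(U))\big)\le I(\Pr[W>w]).$$

This proof of (17) is valid for every $L$.

*Location of the critical points:* We claim that

$$p'(w)=0\ \Longrightarrow\ |v(w)|\le L+2\le2\Lambda.\tag{18}$$

By translation and reflection, it suffices to show that $v(0)>L+2$ implies $p'(0)<0$. In that case

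$$Q(1)\Pr[T(U)\ge-1]\le\Pr[W>0]<Q(L+2)\le e^{-2}Q(L)<Q(1)Q(L).$$

If $T<0$ everywhere, then $p'(0)<0$ is clear. Otherwise the display shows that $T(u_0)=-1$ for some $u_0>L$. Now $T(U)>0$ requires $U>u_0+1/L$, while $U\in[u_0-1/L,u_0]$ forces $T(U)\in[-2,-1]$. Therefore

$$\sqrt{2\pi}\,p'(0)\le e^{-1/2}Q(u_0+1/L)-2e^{-2}\frac{\varphi(u_0)}L\le\big(e^{-3/2}-2e^{-2}\big)\frac{\varphi(u_0)}L<0.$$

Here we used $Q(u_0+1/L)\le\varphi(u_0)e^{-u_0/L}/u_0$. This proves (18).

*Windows:* By reflection it suffices to count the critical points with $0\le v\le2\Lambda$. They are covered by the intervals

$$\mathcal J_k=\{w:k\le1+v(w)<2k\},\qquad k=1,2,4,\ldots,\quad k\le2\Lambda+1.$$

Fix $k$ and put $h=4\Lambda/k\ge1$. Let $w_0$ be the left endpoint of $\mathcal J_k$. For integers $j$, put $w_j=w_0+jh$ and $v_j=\max(v(w_j),0)$. By (17), $\mathcal J_k$ has length at most $k\Lambda$. So the points $w_j$ in $\mathcal J_k$ are $w_0,\ldots,w_{N-1}$, where $N\le2k^2$.

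For $0\le j<N$, (16) and (17) give

$$\int_{w_j}^{w_{j+1}}p\le Q(v_j)\le\frac{2\varphi(v_j)}k\le\frac h2\,p(w_j).$$

Thus $p$ falls to $p(w_j)/2$ somewhere in the window $[w_j,w_{j+1}]$. By the mean value theorem, the window contains a point $y_j$ with

$$|p'(y_j)|\ge\frac{p(w_j)}{2h}\ge\frac{\varphi(v_j)}{2h\Lambda}.$$

*Counting zeros:* By (5), $|p(w+iy)|\le e^{y^2/2}p(w)$ for real $w$ and $y$. Cauchy's estimate on circles of radius one, together with (17), gives

$$|p'(\zeta)|\le e^{9h^2/2}\,\varphi(v_{j-3})\qquad\text{for }|\zeta-y_j|\le2h.$$

By Jensen's formula, the number of zeros of $p'$ within distance $h$ of $y_j$ is at most

$$\frac1{\log2}\Big[\frac{9h^2}2+\log(2h\Lambda)+\frac{v_j^2-v_{j-3}^2}2\Big].$$

The last terms telescope when we sum over $j$, and $v_j<2k$ for $j<N$. Hence $\mathcal J_k$ contains at most

$$\frac{144\Lambda^2+2k^2\log(8\Lambda^2)+6k^2}{\log2}$$

critical points. Summing over the dyadic values $k\le2\Lambda+1$ gives $O(\Lambda^2\log\Lambda)$. □

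## Appendix C: Lower Bounds in Theorems 4 and 5

Since every $p_T$ has a mode, it suffices to treat large $L$. Both constructions use the following criterion.

*Lemma 3:* Let $B_1,\ldots,B_J$ be adjacent bounded intervals, ordered from left to right and closed on the left only. Suppose that $\Pr[S\in B_j]=2^{-j}$, with the remaining mass at the right endpoint of $B_J$. Suppose also that on each $B_j$ the distribution of $S$ dominates $5\cdot2^{-j}\sqrt j/L$ times Lebesgue measure. Then $S$ is distributed as $T(U)$ for some $T\in\mathcal T_L$.

*Proof:* For $t$ inside $B_j$, the number $\theta=\Pr[S>t]$ lies in $[2^{-j},2^{1-j}]$. For $j\ge2$, (16) gives

$$I(\theta)\le\theta\big(1+\sqrt{2\log(1/\theta)}\big)\le5\cdot2^{-j}\sqrt j.$$

The final bound also holds for $j=1$, since $I<0.4$. So the increasing function $t\mapsto Q^{-1}(\Pr[S>t])$ has derivative at least $1/L$ almost everywhere on the support of $S$. Its generalized inverse is the required $T$. □

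*Theorem 4:* Let $J=\lfloor\sqrt L\rfloor$. Give $B_j$ the length $\ell_j=L/(15\sqrt j)$ and the density

$$c_j\big(1+\tfrac12\cos\omega_jt\big),\qquad\omega_j=\ell_j/8,$$

with $c_j$ chosen so that $B_j$ has mass $2^{-j}$. Then $c_j/2\ge2^{-j}/(3\ell_j)$, so Lemma 3 applies.

For $w$ in the middle half of $B_j$, we compare $p_T$ with the Gaussian convolution of the same sinusoid extended to all of $\mathbb R$:

$$\Big|p_T(w)-c_j-\tfrac12c_je^{-\ell_j^2/128}\cos\omega_jw\Big|\le\varphi(\ell_j/4)+3c_jQ(\ell_j/4)\le(1+3c_j)e^{-\ell_j^2/32}.$$

The ratio of this error to the amplitude of the cosine term is at most $(2^JL+6)e^{-3\ell_j^2/128}$. Since $\ell_j^2\ge L^{3/2}/225$, the ratio tends to zero uniformly in $j$.

For large $L$, each full period between troughs in the middle half of $B_j$ therefore contains a mode. The number of modes is at least

$$\sum_{j=1}^J\Big(\frac{\ell_j^2}{32\pi}-2\Big)\ge\frac{L^2\log J}{7200\pi}-2J,$$

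which has order $\rho\log\rho$. □

*Theorem 5:* Let $J=\lfloor(L/160)^2\rfloor$ and $B_j=[16j,16j+16)$. Place half of the mass of $B_j$ at its left endpoint, and spread the other half uniformly. Lemma 3 applies. For $1\le j\le J$ we have $p_T(16j)>0.19\cdot2^{-j}$, whereas

$$p_T(16j+8)\le2^{-j}\Big[\frac1{32}+2\varphi(8)+\sum_{i\ge1}2^i\varphi(16i-8)\Big]<0.04\cdot2^{-j}.$$

So the intervals $(16j-8,16j+8)$ with $2\le j\le J$ contain $J-1$ well-separated modes. These strict inequalities survive approximation of $T$ by translates of regular functions, and Theorem 2 completes the proof. □

## Appendix D: Proofs of Corollaries 2 and 3

By rescaling, take $\sigma=1$. Given a reference image $z$, choose $\tilde x=z+\nabla R(z)$ and write $Y=\tilde x+\xi$. Then $u=\hat X-z$ minimizes

$$\tfrac12\|u-\xi\|^2+\sum_{\text{edges }\{i,j\}}\psi_{ij}(u_i-u_j),\tag{19}$$

where

$$\psi_{ij}(t)\triangleq\psi(z_i-z_j+t)-\psi(z_i-z_j)-t\,\psi'(z_i-z_j)\ge0.$$

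Consider a sequence of pairs $(\psi,z)$ with two properties.

- On each edge not touching pixel 1, $\psi_{ij}(t)\to\infty$ for every $t\ne0$.
- Each $\psi_{1j}$ either increases to a limit, possibly infinite, or eventually equals its limit on every bounded set.

Let $V_0$ be the sum of the limits of the $\psi_{1j}$, and fix $\xi$. Comparison with $u=0$ shows that the minimizers and the minimum values of (19) are bounded. By the first property and convexity, any limit point satisfies $u_2=\cdots=u_n$. By the second, it minimizes $\frac12\|u-\xi\|^2+V_0(u_1-u_2)$ among such vectors. That minimizer is unique, so the whole sequence converges to it.

Put $L=\sqrt{n-1}$, $G=\sum_i\xi_i/\sqrt n$, and $LU=\sqrt n\,\xi_1-G$. Then $G$ and $U$ are independent standard normal variables. Solving the limit problem in terms of the mean of $u$ and $d=(n-1)(u_1-u_2)/\sqrt n$ gives

$$\sqrt n\,u_1-G\ \longrightarrow\ \arg\min_d\ \frac{(d-LU)^2}{2L^2}+V_0\Big(\frac{\sqrt n\,d}{n-1}\Big).\tag{20}$$

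The left side is independent of $G$ by (3), so Lemma 1 applies.

*Corollary 2:* Let $T$ be regular, take $V$ from (6), and put $V_0(t)=V((n-1)t/\sqrt n)$. Let $\nu$ be the degree of pixel 1. Let $\chi\ge0$ be smooth, even, and compactly supported, with $\chi(0)>0$. Take $z=(k,0,\ldots,0)$, and define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=k\chi(t)+\frac{V_0''(t-k)+V_0''(-t-k)}\nu.$$

This potential is even, convex, and smooth, and its derivative is bounded. As $k\to\infty$, both properties hold, and each $\psi_{1j}$ has limit $V_0/\nu$. By (6), the limit in (20) is $T(U)$.

Approximation by regular functions extends the convergence statement to all of $\mathcal T_L$. Since $M(n)$ is finite, it is attained by a regular $T$, and Lemma 1 gives $M(n)$ modes for large $k$. □

*Corollary 3:* For the cycle, number the pixels in cyclic order and put $\gamma=\sqrt{3n}/(n-1)<1$. Take $z_1=0$, $z_2=\delta+\gamma$, and $z_n=-\delta-\gamma$, with $z_2,\ldots,z_n$ equally spaced. The spacing is at most $2(\delta+\gamma)/3<\delta$. So the edges not touching pixel 1 lie strictly inside the quadratic zone of $\psi_\delta$, and the first property holds as $\beta\to\infty$.

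The function $\psi_{12}$ vanishes exactly for $t\le\gamma$, and $\psi_{1n}$ vanishes exactly for $t\ge-\gamma$. Thus $V_0$ is zero on $[-\gamma,\gamma]$ and infinite elsewhere, and the limit in (20) is $T_L(U)$. Since $L\ge2>L_*$, the pdf $p_{T_L}$ has at least two modes.

For a general graph, take $z=(\delta+1,0,\ldots,0)$ and let $\beta\to\infty$. Now $V_0$ is zero on $[-1,\infty)$ and infinite elsewhere. By (20), the limit of $u_1$ is

$$G/\sqrt n+\max\big(\sqrt{1-1/n}\;U,\ -1+1/n\big).$$

Its pdf $f_n$ depends only on $n$. As $n\to\infty$, we have $f_n(-1+1/n)\to\infty$, $f_n(-\frac12)\to\varphi(\frac12)$, and $f_n(0)\to\varphi(0)>\varphi(\frac12)$. So $f_n$ has at least two modes for all $n$ beyond some $n_0$.

In both cases, Lemma 1 transfers the two modes to all sufficiently large $\beta$. □
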